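# OPTIMAL SCALING OF MALA FOR NONLINEAR REGRESSION WITH UNLABELLED WEIGHTS

Claude

*Autonomous unpublished manuscript*

In the mean field regression model of Breyer, Piccioni and Scarlatti, the $N$ weights, each in $\mathbb R^d$, matter only as an unordered set. We study the Langevin–Metropolis sampler whose acceptance step disregards their labels, so that the Hastings ratio contains two permanents. We work in stationarity, with smooth bounded units and a smooth prior with exponential tails. For $d\le5$ the scaling is governed by the bias of the proposal rather than by its lack of reversibility: for every $k$, an explicit correction of the drift gives a diffusion limit with proposal variance of order $N^{-1/(2k+1)}$. For $d\ge6$, and for the usual acceptance step in every dimension, no drift correction of the class considered improves on the exponent $1/3$. The gain is measured in iterations; the cost of the permanents is not counted.

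**1. Introduction.** This paper concerns the regression models for which Breyer, Piccioni and Scarlatti [4] studied the Metropolis-adjusted Langevin algorithm (MALA). The regression function is an average of $N$ units, and a unit with weight $x\in\mathbb R^d$ has responses $H(x)\in\mathbb R^n$ at $n$ given values of the covariates. We observe

$$\eta=\frac1N\sum_{i=1}^NH(x_i)+\frac{\varepsilon}{\sqrt N},\tag{1}$$

where $\varepsilon$ is standard Gaussian. If the weights are a priori independent with density $\mu$, the posterior density of $\mathbf x=(x_1,\dots,x_N)$ is

$$\pi_N(\mathbf x)\propto e^{-N|\theta(\mathbf x)|^2/2}\prod_{i=1}^N\mu(x_i),\qquad \theta(\mathbf x)=\eta-\frac1N\sum_{i=1}^NH(x_i).\tag{2}$$

We keep $n$, $d$ and $\eta$ fixed. With $\psi_\theta=\log\mu+\theta\cdot H$, the gradient of $\log\pi_N$ in $x_i$ is $\nabla\psi_{\theta(\mathbf x)}(x_i)$. There is a unique $\theta_*$ for which the density $\pi\propto e^\psi$, $\psi=\psi_{\theta_*}$, satisfies $\theta_*=\eta-\pi(H)$. Any fixed number of weights are asymptotically independent with law $\pi$ ([4], Appendix A).

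For $n=d=1$, it is proved in [4] that MALA has a diffusion limit when the proposal variance is of order $N^{-1/3}$, as Roberts and Rosenthal [17] had found for product targets. Now the labels of the weights have no meaning in (1), but the Hastings ratio uses them: it asks how likely each weight is to return to its *own* previous position. When $d=1$, a single step carries a typical weight past about $N^{5/6}$ others, so there are many ways of returning to the same regression function. We ask how much of the factor $N^{1/3}$ is the price of keeping the labels.

Write $h=\sigma^2$. We consider proposals

$$Y_i=x_i+\sigma W_i+\frac h2\,b_h(x_i;\theta(\mathbf x)),\qquad b_h(\cdot\,;\theta)=\nabla\psi_\theta+\sum_{j\ge1}h^jb_j(\cdot\,;\theta),\tag{3}$$

where the $W_i$ are independent standard Gaussian vectors. Let $C_b^\infty$ denote the functions that are bounded together with all their derivatives. We call the drift *admissible* if the sum in (3) is finite, each $b_j$ is a polynomial in $\theta$ with coefficients in $C_b^\infty$, and $b_1(\cdot\,;\theta)$ is a gradient. The *Langevin drift* has all $b_j=0$.

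Let $q_\theta(x,\cdot)$ be the $N(x+\frac h2b_h(x;\theta),hI)$ density. The *usual rule* accepts $\mathbf y$ with probability $1\wedge e^{G_N}$ and the *unlabelled rule* accepts it with probability $1\wedge e^{\bar G_N}$, where

$$e^{G_N}=\frac{\pi_N(\mathbf y)\prod_iq_{\theta(\mathbf y)}(y_i,x_i)}{\pi_N(\mathbf x)\prod_iq_{\theta(\mathbf x)}(x_i,y_i)},\qquad e^{\bar G_N}=\frac{\pi_N(\mathbf y)\operatorname{per}[q_{\theta(\mathbf y)}(y_i,x_j)]}{\pi_N(\mathbf x)\operatorname{per}[q_{\theta(\mathbf x)}(x_i,y_j)]}.\tag{4}$$

Here per denotes the permanent of an $N\times N$ matrix. The unlabelled rule is just the Metropolis–Hastings rule for the unordered set of weights. Its transition kernel commutes with permutations, and an exchangeable law is determined by the law of the unordered set. Hence it preserves $\pi_N$ exactly. By Jensen's inequality, its stationary acceptance probability is at least that of the usual rule.

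To measure the bias of the proposal, consider the move of one weight,

$$Y=X+\sigma W+\frac h2\,b_h(X;\theta_*),\qquad X\sim\pi.\tag{5}$$

We say that the drift has *order* $k$ if

$$\Lambda(f)=\lim_{h\to0}2h^{-k-1}\{\pi(f)-\mathbb Ef(Y)\}$$

exists and is finite for all $f\in C_c^\infty$. We then set

$$\bar\tau=\sup\{\Lambda(f):f\in C_c^\infty,\ \pi(|\nabla f|^2)\le1\}.\tag{6}$$

Lemma 9 gives explicit admissible drifts of every order. If $\Gamma=\Delta\psi+\frac12|\nabla\psi|^2$, order two is obtained with $b_1=-\frac14\nabla\Gamma$, computed from $\psi_\theta$. The Langevin drift has order one. Its constant $\bar\tau$, and a second constant $\tau$ that we shall need, are given by

$$\bar\tau^2=\tfrac1{16}\pi(|\nabla\Gamma|^2),\qquad \tau^2=\tfrac1{16}\pi(|\nabla\Gamma|^2)+\tfrac1{24}\pi(|\nabla^3\psi|^2),\tag{7}$$

where $|\nabla^3\psi|$ is the Hilbert–Schmidt norm.

THEOREM 1 (Weak convergence of the unlabelled MALA). *Assume:*

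(H) *$H\in C_b^\infty$, the function $\log\mu$ has bounded derivatives of all positive orders, and $\limsup_{|x|\to\infty}x\cdot\nabla\log\mu(x)/|x|<0$.*

*Take an admissible drift of order $k\ge1$, and put $\nu=2k+1$ and $h=\ell^2N^{-1/\nu}$. Suppose that either*

(i) *$d\le5$, in which case $\bar\tau<\infty$ and we set $s=\ell^\nu\bar\tau$; or*

(ii) *$d\ge7$, $k=1$ and the drift is the Langevin drift, in which case we set $s=\ell^3\tau$.*

*Let $X^{(N)}$ be the chain with the unlabelled rule, started from $\pi_N$. Its acceptance probability converges to $a=2\Phi(-s/2)$. For each fixed $i_0$,*

$$\big(X^{(N),i}_{[tN^{1/\nu}]}\big)_{i\le i_0}\Longrightarrow\big(Z^i_{\ell^2at}\big)_{i\le i_0}$$

*in $D[0,\infty)$, where the $Z^i$ are independent solutions of*

$$dZ_t=\tfrac12\nabla\psi(Z_t)\,dt+dB_t,\qquad Z_0\sim\pi.\tag{8}$$

For comparison, the proof also gives these conclusions for the usual MALA in every dimension, with $k=1$ and $s=\ell^3\tau$. When $n=d=1$ this is the theorem of [4], whose constant reduces to $\tau$ because $\pi(H''+H'\psi')=0$.

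THEOREM 2 (Larger steps are rejected). *Assume* (H), *take an admissible drift and let $h=\ell^2N^{-\gamma}$. The stationary acceptance probability is $O(N^{-M})$ for every $M$ in each of the following cases:*

(a) *the usual rule, any $d$, and $0<\gamma<1/3$;*

(b) *the unlabelled rule, $d\ge6$, and $0<\gamma<1/3$;*

(c) *the unlabelled rule, a drift of order $k$ with $\bar\tau>0$, and $0<\gamma<1/(2k+1)$.*

Thus six is a critical dimension for the weights. Below it, Gaussian proposals with covariance $hI$ can follow the diffusion for a unit of time in $O(N^\epsilon)$ iterations, for any $\epsilon>0$. This requires both the correction of the drift and the removal of the labels. From dimension six on, even the two together do not lower the exponent $1/3$.

For the Langevin drift and $d\le5$, removing the labels multiplies the optimal speed by $(\tau/\bar\tau)^{2/3}$. Here $\tau>\bar\tau$ because $\psi$ is not quadratic, and $\bar\tau>0$ because $\pi(\nabla\Gamma\cdot\nabla\psi)=-\pi(|\nabla^2\psi|^2)$. When $d=1$, the familiar constant $\frac1{48}\pi(5\psi'''^2-3\psi''^3)$ of [17] becomes $\frac1{48}\pi(3\psi'''^2-3\psi''^3)$. For $d\ge7$ not even the constant changes. Whenever $s>0$, the speed is proportional to $a\{-\Phi^{-1}(a/2)\}^{2/\nu}$, so the optimal acceptance rates for $k=1,2,3$ are $0.574$, $0.704$ and $0.773$.

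The threshold has a simple heuristic explanation. The move of one labelled weight carries information of order $\sigma^6$ about the direction of time, whence the usual condition $N\sigma^6=O(1)$. Without labels, and apart from the bias, all the weights in a cell of side $\sigma$ carry about as much information as one. There are about $\sigma^{-d}$ cells, for a total of $\sigma^{6-d}$.

Earlier improvements of the exponent make the proposal more nearly reversible. For Gaussian proposals the best exponent we know of is $1/5$, obtained by Durmus, Roberts, Vilmart and Zygalakis [10] with a position-dependent covariance. They also observe that a higher weak order does not by itself improve the scaling. Dobson, Sanz-Serna and Zygalakis [9] reach arbitrarily small exponents for product targets, with the same optimal acceptance rates as above, by using reversible Hamiltonian integrators of high order. Our proposals, by Theorem 2(a), are reversible to no higher order than the Langevin one. The drift corrections follow the modified equation approach of Abdulle, Vilmart and Zygalakis [1].

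The advantage of summing a proposal density before applying the Metropolis rule goes back at least to Tierney [18]. Sums over a symmetry group are used for independence samplers in [13]; see also [5]. We know of no earlier study of their effect on optimal scaling. A sample of pairs whose pairing has been lost is called a broken sample [6]. The results of [2, 15] compare such a sample with two independent samples, whereas we must compare two laws that both concentrate on the diagonal. Our tool is an inequality, Lemma 4, whose main term does not depend on $N$. Case (ii) of Theorem 1 reflects the fact that most labels can be recovered when $N\sigma^d\to0$; compare [16].

Finally, we note the limits of these results. They count iterations, and we make no claim about running time. Exact permanents are hard to compute in general. Randomized approximations with relative error and failure probability $N^{-1}$ take polynomial time [14] and do not affect the limit in Theorem 1, but they are not practical. As in [4], we start in stationarity and exclude Gaussian priors. For $d=6$ and $h=\ell^2N^{-1/3}$ we do not identify the limiting acceptance probability of the unlabelled MALA, although it is bounded below by that of the usual one.

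**2. A central limit theorem for the ratio of permanents.** Constants $c,C>0$ may change from line to line. Assumption (H) implies $\psi(x)\le C-c|x|$ and

$$\pi(x+v)\le\pi(x)e^{C|v|},\qquad \pi(tx)\le C\pi(x)e^{-c(t-1)|x|}\quad(t\ge1).\tag{9}$$

Let $p(x,y)=\pi(x)q_{\theta_*}(x,y)$ be the density of the pair (5), and let $\pi'$ be its second marginal. For any function of a pair, put $F^\dagger(x,y)=F(y,x)$. Under $\mathbb P$, the triples $(X_i,W_i,Y_i)$ are independent copies of (5). Let $\mathcal U$ be the $\sigma$-field of events in $(\mathbf x,\mathbf y)$ that are invariant under separate permutations of $\mathbf x$ and of $\mathbf y$. The analogues of (4) for the product model are

$$G^0=\sum_i\log\frac{p^\dagger}{p}(x_i,y_i),\qquad \bar G^0=\log\frac{\operatorname{per}[p^\dagger(x_i,y_j)]}{\operatorname{per}[p(x_i,y_j)]}.$$

Thus $e^{\bar G^0}=\mathbb E(e^{G^0}\mid\mathcal U)$ is the likelihood ratio of $(p^\dagger)^{\otimes N}$ to $p^{\otimes N}$ on $\mathcal U$.

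Let $\phi_t$ be the $N(0,tI)$ density and $\phi=\phi_1$. For a pair $z=(x,y)$ we write

$$m=\frac{x+y}2,\qquad w=\frac{y-x}\sigma,\qquad \omega(z)=\sigma^{-d}\pi(m)\phi(w),\qquad \|F\|^2=\int\frac{F^2e^{|w|}}{\omega}\,dz.$$

Since $dz=\sigma^d\,dm\,dw$, the function $\omega$ is a probability density. Let $\mathcal P$ be the class of smooth functions of $m$ all of whose derivatives grow at most polynomially. A *symbol* is a polynomial in $w$ with coefficients in $\mathcal P$ that do not depend on $\sigma$. We write $F\sim\omega\sum_j\sigma^jQ_j$ if $\|F-\omega\sum_{j<M}\sigma^jQ_j\|=O(\sigma^M)$ for every $M$.

Lemma 6 in Appendix B shows that

$$|\log(p/\omega)|\le C\sigma(1+|w|),\qquad p^\dagger-p\sim\omega\sum_{j\ge1}\sigma^{2j+1}P_j.\tag{10}$$

The symbols $P_j$ are odd in $w$, and

$$P_1=u_1\cdot w-\tfrac1{12}\big(\nabla^3\psi[w,w,w]-3\nabla\Delta\psi\cdot w\big),\qquad u_1=-\tfrac14\nabla\Gamma-b_1(\cdot\,;\theta_*).\tag{11}$$

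The term in parentheses is a combination of Hermite polynomials of degree three, and its variance under $\phi$ is $6|\nabla^3\psi|^2$. It follows from (9) and (10) that $c\pi\le\pi'\le C\pi$.

Let $\mathcal G$ be the closure of $\{\nabla f:f\in C_c^\infty\}$ in $L^2(\pi)$. Every gradient in $L^2(\pi)$ belongs to $\mathcal G$, as one sees by truncating its potential, multiplying by a cutoff and mollifying. In particular $u_1\in\mathcal G$.

PROPOSITION 3 (CLT for the ratio of permanents). *Under the assumptions of Theorem 1,*

$$\bar G_N=\frac{\ell^\nu}{\sqrt N}\sum_{i=1}^NQ_*(X_i,W_i)-\frac{s^2}2+o_{\mathbb P}(1).\tag{12}$$

*In case* (i), *$Q_*(x,w)=\bar u(x)\cdot w$, where $\bar u\in\mathcal G$ satisfies $\Lambda(f)=\pi(\bar u\cdot\nabla f)$ and $\pi(|\bar u|^2)=\bar\tau^2$. In case* (ii), *$Q_*=P_1$. For the Langevin drift and $k=1$, $G_N$ has the expansion of case* (ii) *in every dimension.*

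The proof uses a continuous version of the moves that connect contingency tables with given margins [8]. A *flow* is an integrable function $J$ of two pairs $z=(x,y)$ and $z'=(x',y')$ such that

$$J(z,z')=J(z',z)=-J\big((x,y'),(x',y)\big).$$

We put $\partial J(z)=\int J(z,z')\,dz'$. The symmetries imply that both marginals of $\partial J$ vanish.

LEMMA 4 (Swap inequality). *Let $r_0,r_1\ge\underline r>0$, where $r_0,r_1$ are probability densities on $\mathbb R^{2d}$. Suppose that $r_1-r_0=\partial J+\rho$ for a flow $J$. Then, for all $N\ge2$ and $A\in\mathcal U$,*

$$2\,|r_1^{\otimes N}(A)-r_0^{\otimes N}(A)|\le\Big(\iint\frac{J^2}{\underline r\otimes\underline r}\Big)^{1/2}+\Big(N\int\frac{\rho^2}{\underline r}\Big)^{1/2}.\tag{13}$$

PROOF. Assume that the right-hand side is finite. Let $r_t=(1-t)r_0+tr_1$, and let $E_t$ denote expectation under $r_t^{\otimes N}$. Put $F=J/(r_t\otimes r_t)$ and $f=\partial J/r_t$. Then

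$$\frac d{dt}r_t^{\otimes N}(A)=E_t\Big[1_A\sum_if(z_i)\Big]+E_t\Big[1_A\sum_i\frac\rho{r_t}(z_i)\Big].$$

Both sums are centered, since $\iint J=0$. The variance of the second is at most $N\int\rho^2/\underline r$.

For $i\ne j$ we have

$$E_t[1_AF(z_i,z_j)]=\int1_A\,J(z_i,z_j)\prod_{l\ne i,j}r_t(z_l)=0,$$

because exchanging $y_i$ and $y_j$ preserves $A$ and changes the sign of $J$. The conditional mean of $F(z,z')$ given $z$ is $f(z)$. Hence $F_2(z,z')=F(z,z')-f(z)-f(z')$ has zero conditional mean given either variable, and $E_tF_2^2\le E_tF^2$. Summing over $i<j$ gives

$$E_t\Big[1_A\sum_if(z_i)\Big]=-E_t\Big[1_A\,\frac1{N-1}\sum_{i<j}F_2(z_i,z_j)\Big].$$

The terms of the last sum are centered and orthogonal, so the variable multiplying $1_A$ has variance

$$\frac N{2(N-1)}E_tF_2^2\le\iint\frac{J^2}{\underline r\otimes\underline r}.$$

It remains to use $\operatorname{Var}1_A\le1/4$ and the Cauchy–Schwarz inequality, and to integrate over $t$. □

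We shall take $\underline r=\frac12\omega e^{-|w|}$, so we define the *energy* of a flow by

$$\mathcal E(J)=\iint\frac{J(z,z')^2e^{|w|+|w'|}}{\omega(z)\omega(z')}\,dz\,dz'.$$

Its square root is a norm. Lemma 8 in Appendix B constructs flows with $\partial J\sim\omega(Q+\sum_{l\ge1}h^lQ_l)$, where the $Q_l$ are odd symbols, in two cases. If $Q$ is a Hermite term of odd degree at least three, the energy is $O(\sigma^{-d-1/2})$. If $Q=u\cdot w$ with $\operatorname{div}(\pi u)=0$, it is $O(\sigma^{-d-5/2})$.

PROOF OF PROPOSITION 3. We first prove (12) for $\bar G^0$. Steps 1–3 treat case (i).

*Step 1: removing the terms of order below $\sigma^\nu$.* We show that for $j=1,\dots,k$ there are a flow $J$ with $\mathcal E(J)\to0$, a field $u_j\in\mathcal P^d$ and odd symbols $Q_l$ such that

$$p^\dagger-p-\partial J\sim\omega\Big(\sigma^{2j+1}u_j\cdot w+\sum_{l>j}\sigma^{2l+1}Q_l\Big).\tag{14}$$

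Suppose that $p^\dagger-p-\partial J$ has an expansion in odd symbols and odd powers of $\sigma$, starting at $\sigma^{2j+1}$. By (10), this holds for $j=1$ with $J=0$. Expand the leading symbol in Hermite polynomials, and remove the terms of degree at least three by Lemma 8(a). The flows added have energy $O(\sigma^{4j+2-d-1/2})$, which tends to zero because $d\le5$. This gives (14), with $u_1$ as in (11).

Integrate (14) against $f(y)-f(x)$, where $f\in C_b^\infty$. This function is bounded by $C\sigma|w|$ and equals $\sigma\nabla f(m)\cdot w+O(\sigma^3|w|^3)$. Since $\partial J$ has zero marginals,

$$2\{\pi(f)-\mathbb Ef(Y)\}=h^{j+1}\pi(u_j\cdot\nabla f)+O(h^{j+2}).\tag{15}$$

If $j<k$, it follows that $u_j\perp\mathcal G$, that is, $\operatorname{div}(\pi u_j)=0$. For $j=1$ this forces $u_1=0$. For $j\ge2$ we remove $u_j\cdot w$ by Lemma 8(b), with energy $O(\sigma^{4j+2-d-5/2})=o(1)$. In either case the expansion now starts at $\sigma^{2j+3}$, and the induction continues.

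Let $\bar u$ be the projection of $u_k$ on $\mathcal G$. By (15), $\Lambda(f)=\pi(\bar u\cdot\nabla f)$, and so $\bar\tau^2=\pi(|\bar u|^2)<\infty$. Only the energy bounds used $d\le5$. In particular (15) with $j=1$ holds in every dimension, and gives the first formula in (7).

*Step 2: the term of order $\sigma^\nu$.* Let $\mathcal V$ consist of the fields $\pi^{-1}\operatorname{div}A$, where $A$ is an antisymmetric matrix with entries in $C_c^\infty$ and $(\operatorname{div}A)_i=\sum_j\partial_jA_{ij}$. These fields are orthogonal to $\mathcal G$. A field in $L^2(\pi)$ orthogonal to $\mathcal V$ has zero curl, so it is a gradient and belongs to $\mathcal G$. Therefore $\mathcal V$ is dense in $\mathcal G^\perp$.

Fix $0<\delta<1$. Choose $\chi\in C_c^\infty$ and $\tilde u\in\mathcal V$ such that $\nabla\chi$ and $\tilde u$ are within $\delta$ of $\bar u$ and $u_k-\bar u$, respectively, in $L^2(\pi)$. If $k=1$, take $\tilde u=0$. If $k\ge2$, remove $\tilde u\cdot w$ from (14) by Lemma 8(b), as before. We obtain a flow with $\mathcal E(J)\to0$ and

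$$\|p^\dagger-p-\partial J-\sigma^\nu\omega\,\nabla\chi\cdot w\|\le(C\delta+o(1))\sigma^\nu.\tag{16}$$

Here and in Step 3, $C$ does not depend on $\delta$.

Put $D(x,y)=h^k(\chi(y)-\chi(x))$, and let $r=c_\sigma pe^{D/2}$ be normalized to a probability density. Then $c_\sigma\to1$. By (10), $r$ and $r^\dagger$ are at least $\frac12\omega e^{-|w|}$ for small $\sigma$, and

$$\|c_\sigma^{-1}(r^\dagger-r)-(p^\dagger-p)+\sigma^\nu\omega\,\nabla\chi\cdot w\|=o(\sigma^\nu).$$

Hence $r^\dagger-r=c_\sigma\partial J+\rho$, with $\|\rho\|\le(C\delta+o(1))\sigma^\nu$.

Row and column factors can be taken out of a permanent. The likelihood ratio of $(r^\dagger)^{\otimes N}$ to $r^{\otimes N}$ on $\mathcal U$ is therefore $e^{\bar G^0-\Sigma}$, where $\Sigma=\sum_iD(x_i,y_i)$. Since $N\sigma^{2\nu}=\ell^{2\nu}$, Lemma 4 yields

$$\limsup_N\int|e^{\bar G^0-\Sigma}-1|\,dr^{\otimes N}\le C\delta.\tag{17}$$

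*Step 3: return to $\mathbb P$.* Write $D$ for $D(X,Y)$, and let $D'$ be an independent copy. As $D\to0$ uniformly,

$$\int\frac{p^2}r=\mathbb Ee^{D/2}\,\mathbb Ee^{-D/2}=\mathbb E\cosh\frac{D-D'}2\le1+\operatorname{Var}D$$

for small $\sigma$. Moreover, $N\operatorname{Var}D\to\ell^{2\nu}\pi(|\nabla\chi|^2)\le\ell^{2\nu}(\bar\tau+1)^2$. Thus the density of $p^{\otimes N}$ with respect to $r^{\otimes N}$ eventually has $L^2$ norm at most $C$. From (17), the inequality $1\wedge|t|\le2|e^t-1|$ and Cauchy–Schwarz,

$$\limsup_N\mathbb E\big(1\wedge|\bar G^0-\Sigma|\big)\le C\sqrt\delta.\tag{18}$$

By Taylor's formula, $D=\sigma^\nu\nabla\chi(X)\cdot W+R$ with $N\mathbb ER^2=O(h)$. Also $N\mathbb ER=N\mathbb ED\to-\frac12\ell^{2\nu}\Lambda(\chi)$. Consequently,

$$\Sigma=\frac{\ell^\nu}{\sqrt N}\sum_i\nabla\chi(X_i)\cdot W_i-\frac{\ell^{2\nu}}2\pi(\bar u\cdot\nabla\chi)+o_{\mathbb P}(1).$$

Replacing $\nabla\chi$ by $\bar u$ changes the two main terms by at most $C\delta$ in $L^2$. Letting $\delta\to0$ in (18) proves (12) for $\bar G^0$ in case (i).

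*Step 4: case* (ii). Let $g=\log(p^\dagger/p)$. By Lemma 6, $g(X,Y)=\sigma^3P_1(X,W)+O(\sigma^4)$ in every $L^q$ with $q<\infty$. By (11), $P_1(X,W)$ has mean zero and variance $\tau^2$. Expanding the identity $\mathbb Ee^g=1$, with (10) controlling the remainder, gives $\mathbb Eg=-\frac12\sigma^6\tau^2+o(\sigma^6)$. Thus $G^0$ has the stated expansion in every dimension. Furthermore, $\mathbb Ee^{2G^0}=(1+O(\sigma^6))^N$ is bounded.

For $d\ge7$ we approximate $G^0$ by the $\mathcal U$-measurable variable

$$\tilde G=\sum_{i,j}\tilde g(X_i,Y_j),\qquad \tilde g=g\,1_{\{|w|\le\log N\}}.$$

The diagonal sum equals $G^0$ with probability tending to one. In the following bounds we omit powers of $\log N$. The kernel $\tilde g$ is $O(\sigma^3)$ and, for each value of one variable, is supported on a set of volume $O(\sigma^d)$ in the other. By antisymmetry,

$$\mathbb E\tilde g(X_1,Y_2)=\iint\tilde g(x,y)\,\pi(x)\,(\pi'-\pi)(y)\,dx\,dy=O(\sigma^{d+6}),$$

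since $\int|\pi'-\pi|\le\int|p-p^\dagger|=O(\sigma^3)$. Recall that $N=\ell^6\sigma^{-6}$. The off-diagonal sum has mean $O(\sigma^{d-6})$. Counting the pairs of terms that share two indices or one index, we find that its variance is

$$O(N^2\sigma^{d+6}+N^3\sigma^{2d+6})=O(\sigma^{d-6}).$$

Hence $\tilde G-G^0\to0$ in probability. For each $M$, it follows that $e^{G^0\wedge M}-e^{\tilde G\wedge M}\to0$ in $L^1$. By uniform integrability, $\mathbb E(e^{G^0}\mid\mathcal U)-e^{G^0}\to0$ in $L^1$. As $G^0$ is tight, $\bar G^0-G^0\to0$ in probability.

*Step 5: the interaction.* By (15), $\sqrt N(\mathbb EH(Y)-\pi(H))=O(\sqrt Nh^{k+1})=O(\sigma)$. Lemma 5(b) in Appendix A now transfers the expansions of $\bar G^0$ and $G^0$ to $\bar G_N$ and $G_N$. □

**3. Proof of Theorem 1.** Put $\alpha=1\wedge e^{\bar G_N}$, and let $E_{\mathbf x}$ denote expectation over one step of the algorithm from $\mathbf x$.

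Under $\mathbb P$ and given $\mathbf X$, the normalized sum in (12) has independent centered terms, and its variance tends to $s^2$ by the law of large numbers. The terms are Gaussian in case (i) and satisfy Lyapunov's condition in case (ii). Hence $\mathbb E(\alpha\mid\mathbf X)$ tends in probability to the mean of $1\wedge e^\xi$ for $\xi\sim N(-s^2/2,s^2)$, which is $a$. By Lemma 5(a),

$$E_{\mathbf x}\alpha\to a\qquad\text{in }L^1(\pi_N).\tag{19}$$

This proves the convergence of the acceptance probability.

Let $F$ be a fixed centered, square integrable function of $(W_1,\dots,W_{i_0})$. Its copies on $[N/i_0]$ disjoint blocks of indices are orthogonal under $E_{\mathbf x}$. Since $0\le\alpha\le1$, Bessel's inequality and exchangeability give

$$\int(E_{\mathbf x}[\alpha F])^2\,d\pi_N=O(N^{-1}).\tag{20}$$

Let $\Delta_i$ be the increment of the $i$th weight in one step. Apply (20) to the entries of $W_i$ and of $W_iW_j^{\mathsf T}-\delta_{ij}I$. We have $\sigma\sqrt N\to\infty$, and $\theta(\mathbf x)\to\theta_*$ in $\pi_N$-probability. Together with (19), this gives, for $i,j\le i_0$,

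$$h^{-1}E_{\mathbf x}\Delta_i=\frac a2\nabla\psi(x_i)+o(1),\qquad h^{-1}E_{\mathbf x}\Delta_i\Delta_j^{\mathsf T}=a\,\delta_{ij}I+o(1)$$

in $L^1(\pi_N)$. Also $E_{\mathbf x}|\Delta_i|^4\le Ch^2$.

A bounded time interval contains $O(h^{-1})$ steps. By stationarity, the errors accumulated over it tend to zero in $L^1$. The rescaled weights $V^i_t=X^{(N),i}_{[tN^{1/\nu}]}$ therefore satisfy

$$V_t^i=V_0^i+\frac{\ell^2a}2\int_0^t\nabla\psi(V^i_u)\,du+M_t^i+o(1),$$

locally uniformly in probability, where the $M^i$ are martingales. By the martingale central limit theorem ([11], Theorem 7.1.4), these converge to independent Brownian motions with covariance $\ell^2aI$, independent of the initial values. The initial law converges to $\pi^{\otimes i_0}$. Since $\nabla\psi$ is Lipschitz, the solution of the integral equation depends continuously on its input, and the theorem follows. The same argument applies to the usual MALA. □

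**4. Proof of Theorem 2.** Let $\mathbb P_N$ be the joint law of the state and the proposal in stationarity. Suppose that $T$ is $\mathcal U$-measurable and $T(\mathbf y,\mathbf x)=-T(\mathbf x,\mathbf y)$. By Lemma 5(a), the acceptance probability of the unlabelled rule is at most

$$\mathbb P_N(T\le0)+\int_{\{T>0\}}e^{\bar G_N}d\mathbb P_N=\mathbb P_N(T\le0)+\mathbb P_N(T<0)\le C\,\mathbb P(T\le0)^{1/2}.\tag{21}$$

For the usual rule the same bound holds without $\mathcal U$-measurability. Call a quantity *negligible* if it is $O(N^{-M})$ for all $M$. In each case we find a $T$ for which $\mathbb P(T\le0)$ is negligible.

*Case* (c). Choose $f\in C_c^\infty$ with $\Lambda(f)>0$, and let $T=\sum_i(f(x_i)-f(y_i))$. The summands have mean at least $ch^{k+1}$ and are bounded by $C\sigma(1+|W_i|)$. The sub-Gaussian tail bound gives $\mathbb P(T\le0)\le\exp(-cNh^{2k+1})$.

*Case* (a). We first show that, for all large $R$,

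$$I(R):=\int_{|m|\le R}|\nabla\Delta\psi|^2\,dm\ge cR^{d-4}.\tag{22}$$

Otherwise the uniformly Lipschitz functions $\psi_R(x)=\psi(Rx)/R$ would satisfy $\int_{|x|\le1}|\nabla\Delta\psi_R|^2\to0$ along a sequence $R\to\infty$. A uniform limit $\psi_\infty$ of a subsequence would have constant Laplacian in the unit ball, and so would be smooth there. This is incompatible with $\psi_\infty(0)=0$ and $\psi_\infty(x)\le-c|x|$, and (22) follows. By monotonicity, we also have $I(R)\ge c$ for large $R$.

Choose a bounded, compactly supported function $k_0$ with

$$\mathbb E|W|^2k_0(|W|)=0,\qquad \mathbb E|W|^4k_0(|W|)=8d(d+2),$$

and set $K(w)=w\,k_0(|w|)$. Rotation invariance and (11) give $\mathbb E[K(W)P_1(m,W)]=-2\nabla\Delta\psi(m)$.

Let $\delta=(1-3\gamma)/4$. Take $R=\epsilon\log N$, with $\epsilon$ so small that $1/\pi\le CN^\delta$ on the ball of radius $R$. Define the antisymmetric kernel

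$$\kappa(x,y)=1_{\{|m|\le R\}}\frac{\nabla\Delta\psi(m)\cdot K(w)}{\pi(m)},\qquad\text{and put}\qquad t=\tfrac14N\sigma^3I(R).$$

Then $|\kappa|\le CN^\delta$. The pointwise expansion of Lemma 6 gives

$$\mathbb E\kappa(X,Y)=-\frac12\int\kappa\,(p^\dagger-p)=\sigma^3I(R)+O(\sigma^5R^d).$$

Since $N\sigma^6=\ell^6N^{4\delta}$, Hoeffding's inequality shows that

$$\mathbb P\Big(\sum_i\kappa(X_i,Y_i)\le3t\Big)\le\exp(-cN^{2\delta}).\tag{23}$$

Taking $T=\sum_i\kappa(x_i,y_i)$ proves (a).

*Case* (b). Let $\epsilon_N=\int(\pi'-\pi)^2/\pi$. Since $\pi'\le C\pi$, this is comparable to the squared Hellinger distance between $\pi$ and $\pi'$. If $N\epsilon_N>1/\sigma$, the Hellinger affinity of their $N$th powers is at most $e^{-c/\sigma}$. We may then take $T=1_B(\mathbf x)-1_B(\mathbf y)$, where $B=\{\pi^{\otimes N}>\pi'^{\otimes N}\}$.

If $N\epsilon_N\le1/\sigma$, take

$$T=\sum_{i,j}\iint\kappa\,d(\delta_{x_i}-\pi)\,d(\delta_{y_j}-\pi),$$

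which is antisymmetric and $\mathcal U$-measurable. Put

$$\kappa_0(x,y)=\iint\kappa\,d(\delta_x-\pi)\,d(\delta_y-\pi'),\qquad \kappa_1(x)=\iint\kappa\,d(\delta_x-\pi)\,d(\pi'-\pi),$$

so that

$$T=\sum_i\kappa_0(X_i,Y_i)+N\sum_i\kappa_1(X_i)+\sum_{i\ne j}\kappa_0(X_i,Y_j).\tag{24}$$

By (9), the integral of $|\kappa|$ in either variable, against $\pi$ or $\pi'$, is uniformly $O(\sigma^d)$. By Schur's test, so are the corresponding $L^2$ operator norms. In particular $\kappa_0-\kappa=O(\sigma^d)$. By (23), the first sum in (24) exceeds $2t$ outside an event of negligible probability.

Next, $\kappa_1(X)$ is centered, $|\kappa_1|\le C\sigma^d$ and $\mathbb E\kappa_1(X)^2\le C\sigma^{2d}\epsilon_N$. By Bernstein's inequality, the second term of (24) exceeds $t$ in absolute value with probability at most $2\exp\{-c\min(\sigma^{7-2d},\sigma^{3-d})\}$.

The third term is $\sum_{i<j}f(z_i,z_j)$, where $z_i=(X_i,Y_i)$ and $f(z,z')=\kappa_0(x,y')+\kappa_0(x',y)$. This kernel is bounded and symmetric, with zero conditional means. For any such kernel and i.i.d. $z_i$, the inequality of Giné, Latała and Zinn ([12], Theorem 3.3, combined with decoupling [7]) states that

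$$\mathbb P\Big(\Big|\sum_{i<j}f(z_i,z_j)\Big|\ge t\Big)\le C\exp\Big\{-c\min\Big(\frac{t^2}{A_1^2},\frac t{A_2},\frac{t^{2/3}}{A_3^{2/3}},\frac{t^{1/2}}{A_4^{1/2}}\Big)\Big\},$$

with universal constants. The four quantities, and their bounds in our case, are

$$A_1^2=N^2\,\mathbb Ef(z_1,z_2)^2\le CN^2\sigma^dI(R),\qquad A_2=N\|f\|_{L^2(p)\to L^2(p)}\le CN\sigma^d,$$

$$A_3^2=N\sup_z\mathbb Ef(z,z_1)^2\le CN^{1+\delta}\sigma^d,\qquad A_4=\sup|f|\le CN^\delta.$$

For $d\ge6$, the last three entries of the minimum grow at least like positive powers of $N$. The first is at least $c\sigma^{6-d}I(R)\ge c(\log N)^2$, by (22). Hence $\mathbb P(T\le0)$ is negligible. □

## APPENDIX A

Here we compare the mean field model with the product model. The density of $\mathbb P_N$ with respect to $p^{\otimes N}$ is $L=L_0L_1$, where

$$L_0(\mathbf x)=\frac{\pi_N}{\pi^{\otimes N}}(\mathbf x),\qquad L_1=\prod_i\frac{q_{\theta(\mathbf x)}(x_i,y_i)}{q_{\theta_*}(x_i,y_i)}.$$

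LEMMA 5. *Assume* (H), *let the drift be admissible and let $h\to0$ as $N\to\infty$.*

(a) *$L_0\le C$, $\mathbb EL^2=O(1)$, and $\mathbb E[(L_1-1)^2\mid\mathbf X]\to0$ in probability.*

(b) *Suppose also that $\sqrt N(\mathbb EH(Y)-\pi(H))\to0$. If $\bar G^0$ is tight under $\mathbb P$, then $\bar G_N-\bar G^0\to0$ in $\mathbb P$-probability. The same holds for $G^0$ and $G_N$.*

PROOF. Let $S(\mathbf x)=\sqrt N(\theta_*-\theta(\mathbf x))=N^{-1/2}\sum_i(H(x_i)-\pi(H))$, which is bounded in $L^2(\mathbb P)$. Expanding the square in (2), as in [4], gives $L_0=c_Ne^{-|S|^2/2}$. By Jensen's inequality, $1\le c_N\le C$.

The residual $\theta(\mathbf x)$ stays in a bounded set, on which the drift is uniformly Lipschitz in $\theta$. A Gaussian integration therefore gives

$$\mathbb E[(L_1-1)^2\mid\mathbf X]=\exp\Big\{\frac h4\sum_i|b_h(X_i;\theta(\mathbf X))-b_h(X_i;\theta_*)|^2\Big\}-1\le e^{Ch|S|^2}-1.$$

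Consequently,

$$\mathbb E(L-L_0)^2\le C\sup_{t\ge0}e^{-t}(e^{Cht}-1)=O(h),\tag{25}$$

and (a) follows.

For (b), let $\bar L=\mathbb E(L\mid\mathcal U)=\pi_N(\mathbf x)\operatorname{per}[q_{\theta(\mathbf x)}(x_i,y_j)]/\operatorname{per}[p(x_i,y_j)]$. Then

$$\bar G_N-\bar G^0=\log\bar L(\mathbf Y,\mathbf X)-\log\bar L(\mathbf X,\mathbf Y).$$

Since $L_0$ is $\mathcal U$-measurable, (25) implies

$$\mathbb E\big[e^{\bar G^0}|\bar L(\mathbf Y,\mathbf X)-L_0(\mathbf Y)|\big]=\mathbb E|\bar L(\mathbf X,\mathbf Y)-L_0(\mathbf X)|\to0.$$

By tightness of $\bar G^0$, both differences tend to zero in probability. Finally, $S(\mathbf Y)-S(\mathbf X)$ has variance $O(h)$ and mean $o(1)$. Thus $\log L_0(\mathbf X)$ and $\log L_0(\mathbf Y)$ are tight and their difference tends to zero, which proves the claim. For $G_N$, use $L$ in place of $\bar L$. □

## APPENDIX B

We assume (H) throughout, and $0<\sigma\le1$.

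LEMMA 6. *For an admissible drift,* (10) *and* (11) *hold, and the odd symbols $P_j$ have coefficients in $C_b^\infty$. More precisely,*

$$\Big|p^\dagger-p-\omega\sum_{1\le j<M}\sigma^{2j+1}P_j\Big|\le C_M\sigma^{2M+1}\omega\,e^{C_M|w|},\qquad \Big|\log\frac{p^\dagger}p-\sigma^3P_1\Big|\le C\sigma^5(1+|w|)^C.$$

PROOF. Omitting $\theta_*$, the function $\Psi=\log(p/\omega)$ is

$$\Psi=\psi\big(m-\tfrac\sigma2w\big)-\psi(m)+\tfrac\sigma2\,w\cdot b_h\big(m-\tfrac\sigma2w\big)-\tfrac{\sigma^2}8\big|b_h\big(m-\tfrac\sigma2w\big)\big|^2.$$

Fix $(m,w)$ and regard this as a function of $\sigma\in[-1,1]$. It is bounded by $C|\sigma|(1+|w|)$, and each of its derivatives is bounded by a polynomial in $|w|$, uniformly in $m$. Exchanging $x$ and $y$ changes the sign of $w$, which has the same effect on $\Psi$ as changing the sign of $\sigma$. The coefficient of $\sigma$ in $\Psi$ vanishes, and that of $\sigma^3$ is

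$$\tfrac1{24}\nabla^3\psi[w,w,w]+\big(\tfrac12b_1+\tfrac18\nabla^2\psi\,\nabla\psi\big)\cdot w=-\tfrac12P_1.$$

Now apply Taylor's formula to the odd parts of $\Psi$ and $e^\Psi$. □

A smooth function belongs to $\pi\mathcal P$ exactly when each of its derivatives is bounded by $\pi$ times a polynomial.

LEMMA 7. *If $V$ has components in $\pi\mathcal P$ and $\operatorname{div}V=0$, then $V=\operatorname{div}A$ for an antisymmetric matrix $A$ with entries in $\pi\mathcal P$.*

PROOF. For $d=1$, $V$ is constant and integrable, so it is zero. For $d\ge2$ and $x\ne0$, put

$$A'_{ij}(x)=-\int_1^\infty t^{d-2}\{V_i(tx)x_j-V_j(tx)x_i\}\,dt.$$

Applying $\sum_j\partial_j$ to the integrand gives $\frac d{dt}\{t^{d-1}V_i(tx)\}$, so $\operatorname{div}A'=V$. Multiply $A'$ by a smooth function that vanishes for $|x|\le1$ and equals one for $|x|\ge2$. By (9), the resulting matrix $A''$ has entries in $\pi\mathcal P$.

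The field $V-\operatorname{div}A''$ is smooth, compactly supported and divergence free. By the Poincaré lemma with compact supports, $H_c^{d-1}(\mathbb R^d)=0$ ([3], Section 4), it is the divergence of an antisymmetric matrix with entries in $C_c^\infty$. Add this matrix to $A''$. □

LEMMA 8. *Let $Q$ be a symbol of one of the following kinds:*

(a) *$Q=f_0(m)\,\partial^\alpha\phi(w)/\phi(w)$, where $|\alpha|\ge3$ is odd;*

(b) *$Q=u(m)\cdot w$, where $\operatorname{div}(\pi u)=0$.*

*There are flows $J=J_\sigma$ and odd symbols $Q_l$ with $\partial J\sim\omega(Q+\sum_{l\ge1}h^lQ_l)$. The energy is $O(\sigma^{-d-1/2})$ in case* (a) *and $O(\sigma^{-d-5/2})$ in case* (b).

PROOF. For two pairs $z,z'$, put

$$\bar m=\frac{m+m'}2,\qquad \bar w=\frac{w+w'}2,\qquad \xi=\frac{x-x'}{2\sigma},\qquad \zeta=\frac{y-y'}{2\sigma}.$$

Given $f\in\pi\mathcal P$, a multi-index $\beta$ and coordinates $i,j\le d$, define

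$$J_{ij}=-4^{-d}\sigma^{-3d}f(\bar m)\,\partial^\beta\phi_{1/2}(\bar w)\,\partial_i\phi_{1/4}(\xi)\,\partial_j\phi_{1/4}(\zeta).$$

Exchanging $y$ and $y'$ reverses $\zeta$ alone, and exchanging $z$ and $z'$ reverses both $\xi$ and $\zeta$. Hence $J_{ij}$ is a flow.

For fixed $z$ we have $dz'=(2\sigma)^{2d}d\xi\,d\zeta$, $\bar m=m-\frac\sigma2(\xi+\zeta)$ and $\bar w=w+\xi-\zeta$. Under $\phi_{1/4}\otimes\phi_{1/4}$, the variables $\xi+\zeta$ and $\xi-\zeta$ are independent with density $\phi_{1/2}$. Two integrations by parts give

$$\partial J_{ij}=\sigma^{-d}\Big(\partial_{w_i}-\frac\sigma2\partial_{m_i}\Big)\Big(\partial_{w_j}+\frac\sigma2\partial_{m_j}\Big)\big[(f*\phi_{h/8})(m)\,\partial^\beta\phi(w)\big].\tag{26}$$

By Taylor's formula and (9), $f*\phi_{h/8}$ differs from $\sum_{l<M}(h/16)^l\Delta^lf/l!$ by at most $h^M\pi$ times a polynomial. The same is true of its derivatives. Thus (26) has an expansion in symbols.

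We next truncate the flow to control its energy. With $v=\xi+\zeta=(m-m')/\sigma$, we have

$$|\bar w|^2+2|\xi|^2+2|\zeta|^2=\tfrac12(|w|^2+|w'|^2)+|v|^2,$$

and therefore

$$|J_{ij}|\le C\sigma^{-3d}|f(\bar m)|\,(1+|w|+|w'|+|v|)^C\phi(w)\phi(w')e^{-|v|^2}.\tag{27}$$

The function $\tilde J_{ij}=J_{ij}1_{\{|\bar m|\le\sigma^{-\epsilon}\}}$ is again a flow. Since $dz\,dz'=\sigma^{3d}d\bar m\,dv\,dw\,dw'$ and $\pi(m)\pi(m')\ge\pi(\bar m)^2e^{-C|v|}$, it satisfies

$$\mathcal E(\tilde J_{ij})\le C\sigma^{-d}\int_{|m|\le\sigma^{-\epsilon}}(f/\pi)^2\,dm=O(\sigma^{-d-1/2})$$

if $\epsilon>0$ is small enough. On the discarded region, for every $M$,

$$|f(\bar m)|\le\sigma^{\epsilon M}|\bar m|^M|f(\bar m)|\le C_M\sigma^{\epsilon M}\pi(m)(1+|m|)^{C_M}e^{C_M|v|}.$$

Integrating (27) with $dz'=\sigma^{2d}dv\,dw'$ shows that $\|\partial J_{ij}-\partial\tilde J_{ij}\|=O(\sigma^{\epsilon M})$. The truncation thus leaves the expansion unchanged.

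In case (a), write $\alpha=\beta+e_i+e_j$, and take $f=\pi f_0$ and $J=\frac12(\tilde J_{ij}+\tilde J_{ji})$. The operator in (26) becomes $\partial_{w_i}\partial_{w_j}-\frac h4\partial_{m_i}\partial_{m_j}$. Since $|\beta|$ is odd, this gives the claim.

In case (b), write $\pi u=\operatorname{div}A$ by Lemma 7. For $i<j$, take $\beta=0$, $f=-A_{ij}$ and the flow $\sigma^{-1}(\tilde J_{ij}-\tilde J_{ji})$, whose energy is $O(\sigma^{-d-5/2})$. The operator becomes $\partial_{w_i}\partial_{m_j}-\partial_{w_j}\partial_{m_i}$. After summing over $i<j$, the leading term is

$$-\sigma^{-d}\sum_{i,j}\partial_jA_{ij}(m)\,\partial_i\phi(w)=\omega\,u\cdot w.$$

The remaining terms are positive powers of $h$ times $\omega$ times symbols linear in $w$. □

It remains to construct the drifts. Below, $\operatorname{div}^{j-1}$ contracts $j-1$ indices of a symmetric tensor of rank $j$. Consider the formal series

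$$\mathcal R(b)=\sum_{j\ge1}\frac{(-h/2)^{j-1}}{j!}\,e^{-\psi}\big\{\operatorname{div}^{j-1}(e^\psi b^{\otimes j})-\nabla\Delta^{j-1}e^\psi\big\}.\tag{28}$$

LEMMA 9. *The equation $\mathcal R(b)=0$ has a unique formal solution $b=\sum_{l\ge0}h^l\beta_l[\psi]$. Each $\beta_l$ is a polynomial in the derivatives of $\psi$ of positive order, with $\beta_0=\nabla\psi$ and $\beta_1=-\frac14\nabla\Gamma$. For every $k\ge1$, the drift $b_h(\cdot\,;\theta)=\sum_{l<k}h^l\beta_l[\psi_\theta]$ is admissible and has order $k$.*

PROOF. The coefficient of $h^l$ in (28) is $\beta_l$ plus a polynomial in $\nabla\psi,\beta_0,\dots,\beta_{l-1}$ and their derivatives. This determines the $\beta_l$ recursively. The first equation gives $\beta_0=\nabla\psi$, and the second gives

$$4\beta_1=e^{-\psi}\{\operatorname{div}(e^\psi\nabla\psi\otimes\nabla\psi)-\nabla\Delta e^\psi\}=-\nabla^2\psi\,\nabla\psi-\nabla\Delta\psi=-\nabla\Gamma.$$

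Admissibility follows from (H).

Let $f\in C_c^\infty$ and $F=f*\phi_h$. The derivatives of $F$ are bounded uniformly in $h$, and $\mathbb Ef(Y)=\mathbb EF(X+\frac h2b_h(X;\theta_*))$. Taylor's formula, in space and in time respectively, gives

$$\mathbb Ef(Y)=\sum_{j\le k+1}\frac{(h/2)^j}{j!}\pi\big(\nabla^jF[b_h^{\otimes j}]\big)+O(h^{k+2}),$$

$$\pi(f)=\sum_{j\le k+1}\frac{(-h/2)^j}{j!}\pi(\Delta^jF)+O(h^{k+2}).$$

Subtracting and integrating by parts, we obtain $\mathbb Ef(Y)-\pi(f)=\frac h2\pi(\nabla F\cdot\mathcal R(b_h))+O(h^{k+2})$, with (28) truncated at $j=k+1$. By construction, $\mathcal R(b_h)=-h^k\beta_k+O(h^{k+1})$. Hence the drift has order $k$, and $\Lambda(f)=\pi(\beta_k\cdot\nabla f)$. □
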